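\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Short Complexity Analysis of the Extrapolated\\ Iteratively Reweighted $\ell_1$ Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extrapolated iteratively reweighted $\ell_1$ method minimizes a smooth loss plus an $\ell_p$ regularizer, $0<p<1$, while sending its smoothing parameters to zero. Wang, Zeng and Wang proved that under the \emph{Kurdyka-\L ojasiewicz} (KL) property its iterates converge, and that the convergence is finite, linear or sublinear according to the KL exponent. In this paper, we give a short self-contained proof of these results. The decrease of one scalar sequence at iteration $k$ controls every error term at that same iteration. As a result, convergence follows from one telescoping sum and the rates from a one-step recursion. The original proof uses convexity of the loss without listing it as a hypothesis. We work under a weaker condition, and we show by an example that the results are false if nothing replaces convexity.
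\end{abstract}

\section{Introduction}

A standard way to obtain sparse solutions in signal recovery and statistical learning is to solve the $\ell_p$ regularization problem
\begin{equation}\tag{P}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,
\end{equation}
with a smooth loss $f$, a parameter $\lambda>0$ and $p\in(0,1)$. The regularizer is not Lipschitz at zero. Iteratively reweighted $\ell_1$ (IRL1) methods \cite{CWB,Lu} therefore pass from $|x_i|^p$ to $(|x_i|+\epsilon_i)^p$ and linearize this term in $|x_i|$ at the current iterate.

Yu and Pong \cite{YP} combined IRL1 with extrapolation for convex losses and regularizers of finite slope at zero. Wang, Zeng and Wang \cite{WZW} treated \eqref{prob} itself by letting $\epsilon\to0$ geometrically. Under the KL property of a potential function, they proved that the iterates have finite length \cite[Theorem 9]{WZW} and obtained the local rates \cite[Theorem 10]{WZW}, which are their main result. Later, Zhang and Yang \cite{ZY} studied a block variant whose extrapolation is chosen to keep the objective monotone. General KL frameworks for methods with approximate descent were developed by Qiu et al.\ \cite{QMLM} and by Xu, Li and Pong \cite{XLP}.

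In this paper we reprove both theorems of \cite{WZW}, as Theorems \ref{thm.length} and \ref{thm.rate}. We use no lemma of \cite{WZW} and no abstract convergence theorem. The analysis in \cite{WZW} is the closest to ours, and the differences are as follows.
\begin{enumerate}
\item In \cite{WZW}, the gradient at iteration $k$ is estimated from the \emph{previous} subproblem. The resulting lag leads to a two-step recursion for tail sums, which is solved on even and odd indices by the case analysis of Attouch and Bolte \cite{AB}. We keep the term $\frac{\beta-L_f}{2}\|x^{k+1}-y^k\|^2$ that is discarded there, and use the \emph{current} subproblem. The lag disappears, and these steps disappear with it.
\item In \cite{WZW}, the potential is differentiated in three blocks of variables, and the smoothing parameters are carried through every estimate. We absorb them once, by adding a geometric term to the potential values. Our gradient estimate involves only $F$, and finite termination needs no separate treatment.
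\item We use the KL inequality at one cluster point, so it need not be made uniform over the cluster set. For convergence and for the linear and sublinear rates, we need it only for $F$ on the final support.
\end{enumerate}

Several ingredients are borrowed. The descent computation is the usual one for extrapolated proximal steps \cite{WCP,YP,WZW}, and the stabilization of signs was discovered in \cite{WZW0,WZW}. Comparing descent and gradient at the same index, and trapping the iterates in a ball, go back to Absil, Mahony and Andrews \cite{AMA}; see also \cite{ABS}. Error tails are added to function values in \cite{QMLM}, and square roots of merit decreases are used in \cite{KLe}. Frankel, Garrigos and Peypouquet \cite{FGP} deduce rates for iterates from rates for values, combining the desingularizing function with a square root. Lemma \ref{lem.key} is a version, along the iterates, of known rules for passing the KL property from an objective to a potential; see \cite[Theorem 3.6]{LP}, \cite[Proposition 3.7]{JLL} and \cite[Proposition 2.1]{XLP}. Our contribution is the short proof assembled from these ideas, together with the example in \S\ref{sec.convex}.

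One hypothesis needs comment. Convexity of $f$ is absent from \cite[Assumption 3]{WZW}, but it is explicitly invoked in the proof of \cite[Lemma 4(i)]{WZW}, on which both theorems rest. Our Assumption \ref{ass.f} covers the convex case with all the parameters allowed in \cite{WZW}, and it also covers nonconvex losses with moderate extrapolation. In \S\ref{sec.convex}, which is independent of the proof, we show that both theorems fail if convexity is simply omitted.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $a\circ b$ for the componentwise product. Signs, square roots and inequalities of vectors are also componentwise. For nonnegative sequences, $a_k\lesssim b_k$ means that there is a constant $C$ with $a_k\le Cb_k$ for all large $k$. As in \cite{WZW}, a point $x$ is \emph{stationary} for \eqref{prob} if
\[
\nabla_if(x)+\lambda p|x_i|^{p-1}\sign(x_i)=0\quad\text{whenever }x_i\ne0 .
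\]

\subsection{Kurdyka-\L ojasiewicz property}
We need the KL property only where the function is $C^1$. There the limiting subdifferential consists of the gradient, and the usual definition \cite{ABS} reads as follows.

\begin{definition}[Kurdyka-\L ojasiewicz property]\label{def.KL}
Let $h$ be $C^1$ near a point $z^*$ of a Euclidean space. Then $h$ has the KL property at $z^*$ if there are $R,\eta>0$ and a continuous concave $\phi:[0,\eta)\to[0,\infty)$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\phi'\big(h(z)-h(z^*)\big)\,\|\nabla h(z)\|\ge1
\]
whenever $\|z-z^*\|<R$ and $0<h(z)-h(z^*)<\eta$. If $\phi(t)=ct^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$, we say that $h$ has KL exponent $\theta$ at $z^*$.
\end{definition}

\section{Proximal Iteratively Reweighted $\ell_1$ Method with Extrapolation}

In this section, we recall the method of \cite{WZW} and derive all the estimates that depend on its form.

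\begin{algorithm}[htp]
\caption{Extrapolated proximal IRL1 \cite{WZW}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu\in(0,1)$, $\beta>0$, $\bar\alpha\in[0,1)$, a vector $\epsilon^0>0$, and $x^{-1}=x^0\in\R^n$.
\FOR{$k=0,1,2,\dots$}
\STATE Pick $\alpha^k\in[0,\bar\alpha]$ and compute
\begin{align}
w_i^k&=p(|x_i^k|+\epsilon_i^k)^{p-1},\qquad y^k=x^k+\alpha^k(x^k-x^{k-1}),\notag\\
x^{k+1}&=\argmin_{x\in\R^n}\Big\{\langle\nabla f(y^k),x\rangle+\frac\beta2\|x-y^k\|^2+\lambda\sum_{i=1}^nw_i^k|x_i|\Big\}.\label{eq.sub}
\end{align}
\STATE Pick $\epsilon^{k+1}$ with $0<\epsilon^{k+1}\le\mu\epsilon^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $\{x^k\}$ is generated by Algorithm \ref{alg} and $\delta^k:=\sqrt{\epsilon^k}$. Define
\[
F(x,\epsilon):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon_i)^p,\qquad
V_k:=F(x^k,\epsilon^k)+\frac\beta2\|x^k-x^{k-1}\|^2+\mu^{pk}.
\]

\begin{assumption}\label{ass.f}
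\begin{enumerate}
\item[(i)] $\nabla f$ is $L_f$-Lipschitz and $\beta>L_f$.
\item[(ii)] The set $\{x\mid F(x)\le F(x^0,\epsilon^0)\}$ is bounded.
\item[(iii)] $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\ge0$ with $(\beta+\ell)\bar\alpha^2<\beta$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are \cite[Assumption 3]{WZW}. Part (iii) is the extrapolation threshold of \cite{WCP}. For convex $f$ it holds with $\ell=0$ for every $\bar\alpha<1$. For $\bar\alpha\le1/\sqrt2$ it follows from (i), with $\ell=L_f$.

\begin{lemma}\label{lem.descent}
Under Assumption \ref{ass.f}, we have the following.
\begin{enumerate}
\item[(i)] $\{x^k\}$ is bounded and $V_k$ decreases strictly to a finite limit $\zeta$. In particular,
\[
r_k:=\sqrt{V_k-V_{k+1}}\to0 .
\]
\item[(ii)] Each of $\|x^{k+1}-y^k\|$, $\|y^k-x^k\|$, $\|x^{k+1}-x^k\|$ and $\|\delta^k\|_1$ is $\lesssim r_k$.
\item[(iii)] $0\le V_k-F(x^k)\lesssim r_k^2$.
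\end{enumerate}
\end{lemma}

\begin{proof}
(i) Optimality in \eqref{eq.sub} gives a subgradient $\xi^k$ of $\|\cdot\|_1$ at $x^{k+1}$ with
\begin{equation}\label{eq.opt}
\nabla f(y^k)+\lambda w^k\circ\xi^k=-\beta(x^{k+1}-y^k).
\end{equation}
Expand $f$ around $y^k$, bounding $f(x^{k+1})$ above by Assumption \ref{ass.f}(i) and $f(x^k)$ below by Assumption \ref{ass.f}(iii). This gives
\[
f(x^{k+1})-f(x^k)\le\langle\nabla f(y^k),x^{k+1}-x^k\rangle+\tfrac{L_f}2\|x^{k+1}-y^k\|^2+\tfrac\ell2\|y^k-x^k\|^2 .
\]
Since $\epsilon^{k+1}\le\epsilon^k$, $t^p$ is concave and $|t|$ is convex,
\[
(|x_i^{k+1}|+\epsilon_i^{k+1})^p-(|x_i^k|+\epsilon_i^k)^p\le w_i^k(|x_i^{k+1}|-|x_i^k|)\le w_i^k\xi_i^k(x_i^{k+1}-x_i^k).
\]
Multiply these inequalities by $\lambda$ and add them to the one for $f$. By \eqref{eq.opt}, the linear terms sum to
\[
-\beta\langle x^{k+1}-y^k,x^{k+1}-x^k\rangle=\tfrac\beta2\big(\|y^k-x^k\|^2-\|x^{k+1}-y^k\|^2-\|x^{k+1}-x^k\|^2\big).
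\]
Using $\|y^k-x^k\|\le\bar\alpha\|x^k-x^{k-1}\|$, we obtain
\begin{equation}\label{eq.descent}
V_k-V_{k+1}\ge\tfrac{\beta-L_f}2\|x^{k+1}-y^k\|^2+\tfrac{\beta-(\beta+\ell)\bar\alpha^2}2\|x^k-x^{k-1}\|^2+(1-\mu^p)\mu^{pk},
\end{equation}
where all three coefficients are positive. Thus $V_k$ is strictly decreasing and $V_k-\mu^{pk}$ is nonincreasing. It follows that $F(x^k)\le V_k-\mu^{pk}\le F(x^0,\epsilon^0)$. Hence $\{x^k\}$ is bounded, and so $V_k$ is bounded below.

(ii) By \eqref{eq.descent}, each of $\|x^{k+1}-y^k\|$, $\|x^k-x^{k-1}\|$ and $\mu^{pk/2}$ is $\lesssim r_k$. Now use $\|y^k-x^k\|\le\|x^k-x^{k-1}\|$, the triangle inequality, and $\|\delta^k\|_1\lesssim\mu^{k/2}\le\mu^{pk/2}$.

(iii) Subadditivity of $t^p$ gives $0\le F(x^k,\epsilon^k)-F(x^k)\le\lambda\sum_i(\epsilon_i^k)^p\lesssim\mu^{pk}$. This difference and the last two terms of $V_k$ are $\lesssim r_k^2$ by \eqref{eq.descent}.
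\end{proof}

Next, the iterates settle in a subspace, in a region where the restriction of $F$ is smooth.

\begin{theorem}\label{thm.sign}
Under Assumption \ref{ass.f}, we have the following.
\begin{enumerate}
\item[(i)] There are $s\in\{-1,0,1\}^n$ and $\rho>0$ such that, for all large $k$, $\sign(x^k)=s$ and $|x_i^k|\ge\rho$ for every $i\in\Ical^*:=\{i\mid s_i\neq0\}$.
\item[(ii)] Let $F_*$ be the restriction of $F$ to $X:=\{x\mid x_i=0\text{ for }i\notin\Ical^*\}$. Then $\|\nabla F_*(x^k)\|\lesssim r_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $x_i^{k+1}\ne0$, then $|\xi_i^k|=1$, so \eqref{eq.opt} and the boundedness of the iterates bound $w_i^k$ by a constant. As $p<1$, this means that $|x_i^k|+\epsilon_i^k\ge2\rho$ for a constant $\rho>0$. Since $\epsilon^k\to0$ and $x^{k+1}-x^k\to0$, it follows that $|x_i^{k+1}|\ge\rho$ if $k$ is large. Thus every coordinate eventually lies in $(-\infty,-\rho]\cup\{0\}\cup[\rho,\infty)$, and steps shorter than $\rho$ cannot move it from one of these three sets to another.

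(ii) For large $k$ and $i\in\Ical^*$ we have $\xi_i^k=s_i=\sign(x_i^k)$, so \eqref{eq.opt} gives
\[
\nabla_iF_*(x^k)=\big[\nabla_if(x^k)-\nabla_if(y^k)\big]-\beta(x_i^{k+1}-y_i^k)+\lambda ps_i\big[|x_i^k|^{p-1}-(|x_i^k|+\epsilon_i^k)^{p-1}\big].
\]
Here $\nabla f$ is Lipschitz, $t^{p-1}$ is Lipschitz on $[\rho,\infty)$, and $\epsilon_i^k\lesssim\delta_i^k$. By Lemma \ref{lem.descent}(ii), each of the three terms is $\lesssim r_k$ in absolute value.
\end{proof}

\section{Global convergence}

The estimates above already describe the cluster points.

\begin{theorem}[Global convergence]\label{thm.global}
Under Assumption \ref{ass.f}, every cluster point $x^*$ of $\{x^k\}$ is stationary, with $\sign(x^*)=s$ and $F(x^*)=\zeta$.
\end{theorem}

\begin{proof}
Theorem \ref{thm.sign}(i) gives $\sign(x^*)=s$, so $F_*$ is $C^1$ near $x^*$. Theorem \ref{thm.sign}(ii) then gives $\nabla F_*(x^*)=0$, which is stationarity. Finally, $F(x^k)\to\zeta$ by Lemma \ref{lem.descent}(iii).
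\end{proof}

For convergence of the whole sequence we add the KL property.

\begin{assumption}\label{ass.KL}
$F_*$ has the KL property at some cluster point $x^*$ of $\{x^k\}$, with $R$, $\eta$ and $\phi$ as in Definition \ref{def.KL}.
\end{assumption}

In \cite{WZW}, the KL property is instead imposed at $(x^*,x^*,0)$ on the reduced potential
\[
\psi(x,y,\delta):=f(x)+\lambda\sum_{i\in\Ical^*}(|x_i|+\delta_i^2)^p+\frac\beta2\|x-y\|^2,\qquad(x,y,\delta)\in X^3 .
\]
That hypothesis implies Assumption \ref{ass.KL} with the same $\phi$, because for $x\in X$ near $x^*$,
\begin{equation}\label{eq.slice}
\psi(x,x,0)=F_*(x)\quad\text{and}\quad\nabla\psi(x,x,0)=(\nabla F_*(x),0,0).
\end{equation}

Now set
\[
e_k:=\tfrac12(V_k-\zeta),\qquad\Phi(t):=\phi(t)+\sqrt t .
\]
Then $e_k>0$, $e_k\to0$ and $e_k-e_{k+1}=r_k^2/2$. Both the convergence and its rate come from the next inequality.

\begin{lemma}\label{lem.key}
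Under Assumptions \ref{ass.f} and \ref{ass.KL}, there is $C>0$ such that
\begin{equation}\label{eq.key}
C\,\Phi'(e_k)\,r_k\ge1\quad\text{for all large $k$ with }\|x^k-x^*\|<R .
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{thm.sign}(ii) and Lemma \ref{lem.descent}(iii), we can choose $C$ so that $\|\nabla F_*(x^k)\|\le Cr_k$ and $2\sqrt{V_k-F(x^k)}\le Cr_k$ for large $k$. The numbers $F(x^k)-\zeta$ and $V_k-F(x^k)$ add up to $2e_k$, so one of them is at least $e_k$.

If it is the first, then $e_k\le F(x^k)-\zeta\le2e_k<\eta$ for large $k$. The KL inequality and the monotonicity of $\phi'$ give $1\le\phi'(e_k)\|\nabla F_*(x^k)\|\le C\phi'(e_k)r_k$. If it is the second, then $1\le Cr_k/(2\sqrt{e_k})$. In both cases \eqref{eq.key} follows, since $\Phi'(t)=\phi'(t)+1/(2\sqrt t)$.
\end{proof}

\begin{theorem}\label{thm.length}
Under Assumptions \ref{ass.f} and \ref{ass.KL}, the sequence $\{x^k\}$ converges to the stationary point $x^*$, and $\sum_k\|x^{k+1}-x^k\|<\infty$. Moreover,
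\begin{equation}\label{eq.dist}
\|x^k-x^*\|+\|\delta^k\|_1\lesssim\Phi(e_k).
\end{equation}
\end{theorem}

\begin{proof}
Let $B$ be the open ball of radius $R$ around $x^*$. For large $k$ with $x^k\in B$, the concavity of $\Phi$ and \eqref{eq.key} give
\[
\Phi(e_k)-\Phi(e_{k+1})\ge\Phi'(e_k)\,r_k^2/2\ge r_k/(2C).
\]
By Lemma \ref{lem.descent}(ii), there are therefore $M>0$ and $K\in\mathbb N$ such that
\begin{equation}\label{eq.step}
\|x^{k+1}-x^k\|+\|\delta^k\|_1\le M\big(\Phi(e_k)-\Phi(e_{k+1})\big)\quad\text{if $k\ge K$ and $x^k\in B$.}
\end{equation}
Since $x^*$ is a cluster point and $\Phi(e_k)\to0$, some $m\ge K$ satisfies $\|x^m-x^*\|+M\Phi(e_m)<R$. If $x^m,\dots,x^k\in B$, then summing \eqref{eq.step} gives $\|x^{k+1}-x^m\|\le M\Phi(e_m)$, so $x^{k+1}\in B$. By induction, \eqref{eq.step} applies to every $k\ge m$, and hence
\[
\sum_{j\ge k}\big(\|x^{j+1}-x^j\|+\|\delta^j\|_1\big)\le M\Phi(e_k),\qquad k\ge m .
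\]
Thus $\{x^k\}$ has finite length and converges to its cluster point $x^*$. The same bound gives \eqref{eq.dist}.
\end{proof}

\section{Local convergence rate}

We can now prove the main theorem. It contains \cite[Theorem 10]{WZW}, with coefficient $1$ in front of $\|\delta^k\|_1$.

\begin{theorem}\label{thm.rate}
Let Assumption \ref{ass.f} hold, let $x^*$ be a cluster point of $\{x^k\}$, and let $\psi$ have KL exponent $\theta\in[0,1)$ at $(x^*,x^*,0)$. Then $x^k\to x^*$, and for all large $k$ we have the following.
\begin{enumerate}
\item[(i)] If $\theta=0$, or more generally if $\theta<\frac12$, then $x^k=x^*$.
\item[(ii)] If $\theta\in(0,\frac12]$, then with constants $c_1>0$ and $\gamma\in(0,1)$,
\[
\|x^k-x^*\|<c_1\gamma^{k-1}-\|\delta^k\|_1 .
\]
\item[(iii)] If $\theta\in(\frac12,1)$, then with a constant $c_2>0$,
\[
\|x^k-x^*\|<c_2k^{-\frac{1-\theta}{2\theta-1}}-\|\delta^k\|_1 .
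\]
\end{enumerate}
For (ii) and (iii) it is enough that $F_*$ has KL exponent $\theta$ at $x^*$.
\end{theorem}

\begin{proof}
By \eqref{eq.slice}, Assumption \ref{ass.KL} holds with $\phi(t)=ct^{1-\theta}$, so $x^k\to x^*$ by Theorem \ref{thm.length}.

(i) Suppose that $X$ contains a unit vector $v$. At $(x^*,x^*+tv,0)$ we have $\psi-\zeta=\beta t^2/2$, and $\nabla\psi=(-\beta tv,\beta tv,0)$ because $\nabla F_*(x^*)=0$. The left side of the KL inequality for $\psi$ is then a constant times $t^{1-2\theta}$. This tends to $0$ as $t\downarrow0$, a contradiction. Hence $X=\{0\}$, and $x^k=0=x^*$ for large $k$.

(ii)--(iii) Put $\tau=\max\{\theta,\frac12\}$, so that $\Phi(e_k)\lesssim e_k^{1-\tau}$ and $\Phi'(e_k)\lesssim e_k^{-\tau}$. Then \eqref{eq.key} gives $e_k^\tau\lesssim r_k$. In other words, for some $b\in(0,1)$ and all large $k$,
\[
e_k-e_{k+1}\ge b\,e_k^{2\tau}.
\]
If $\theta\le\frac12$, this says $e_{k+1}\le(1-b)e_k$, so $\Phi(e_k)\lesssim\gamma^k$ with $\gamma=\sqrt{1-b}$. If $\theta>\frac12$, the convexity of $t^{1-2\theta}$ gives
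\[
e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}(e_k-e_{k+1})\ge(2\theta-1)b .
\]
Summing yields $k\lesssim e_k^{1-2\theta}$, so $\Phi(e_k)\lesssim k^{-\frac{1-\theta}{2\theta-1}}$. In both cases the claim follows from \eqref{eq.dist}, after enlarging the constant to make the inequality strict.
\end{proof}

The proof of (i) shows that this case occurs only when $x^*=0$. A related obstruction to exponents below $\frac12$ is given by Bento et al.\ \cite{BMMN}.

\section{The role of convexity}\label{sec.convex}

Nothing above depends on this section. Its purpose is to show that Theorems 9 and 10 of \cite{WZW} do not hold under Assumption \ref{ass.f}(i)--(ii) alone. For other counterexamples to momentum methods based on cycles, see \cite{GDT}.

\begin{proposition}
There is a one-dimensional instance of \eqref{prob} and Algorithm \ref{alg}, satisfying Assumption \ref{ass.f}(i)--(ii), with the following properties.
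\begin{enumerate}
\item[(i)] With $\Ical^*=\{1\}$, the function $\psi$ has KL exponent $\frac12$ at $(x,x,0)$ for every $x\in J:=[\frac12,\frac32]$.
\item[(ii)] For some choice of $\{\alpha^k\}\subset[0,\bar\alpha]$, the iterates stay in $J$ and do not converge.
\item[(iii)] Given any sequence $b_k\to0$, there is a choice of $\{\alpha^k\}\subset[0,\bar\alpha]$ for which $x^k\to1$ but $|x^k-1|>b_k$ infinitely often.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z=\{5^j,\,3\cdot5^j\mid j\in\mathbb Z\}$. For a small $\nu\in(0,\frac12)$, to be fixed below, put
\[
g_0(u)=\sign(u)\dist(|u|,Z),\qquad g(u)=(1-2\nu)g_0(u)+\nu u .
\]
Then $g$ is $(1-\nu)$-Lipschitz, $\nu\le g(u)/u\le1$ for $u\ne0$, and $g(\sigma u)=\sigma g(u)$ for $\sigma=\pm5^j$. Define $f$ by $f(1)=0$ and $f'(1+u)=g(u)-\nu/2$, and take
\[
p=\mu=\tfrac12,\quad\lambda=\nu,\quad\beta=1,\quad\bar\alpha=1-\nu,\quad\epsilon^k=5^{-6}2^{-k},\quad x^0=1+4\cdot5^{-6}.
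\]
As $f$ is coercive and $L_f=1-\nu$, Assumption \ref{ass.f}(i)--(ii) holds. We shall use the bound
\begin{equation}\label{eq.elem}
|(1+t)^{-1/2}-1|\le|t|\quad\text{for }t\ge-\tfrac12 .
\end{equation}

(i) By \eqref{eq.elem}, $|F'(x)|\ge\frac\nu2|x-1|$ on $J$. For $x\ne1$ we thus have $\nabla\psi(x,x,0)\ne0$, and the claim follows by continuity. Near $z^*=(1,1,0)$,
\[
\partial_y\psi=y-x,\qquad\partial_\delta\psi=\nu\delta(x+\delta^2)^{-1/2},\qquad\partial_x\psi+\partial_y\psi=F'(x)+O(\delta^2),
\]
so $\|z-z^*\|=O(\|\nabla\psi(z)\|)$. Also $\psi(z)-\psi(z^*)=O(\|z-z^*\|^2)$, since $\nabla\psi$ is Lipschitz near $z^*$ and vanishes at $z^*$. Together these give the exponent $\frac12$.

(ii)--(iii) We choose $\alpha^k$ in blocks of five. Suppose that $x^{5m}=1+4\sigma$ with $\sigma=\pm5^{-j}$ and $6\le j\le6+m$, as is the case for $m=0$. Then $\epsilon^k\le|\sigma|$ for $k\ge5m$. Take $\alpha^{5m}=0$, and use a common value $a\in[0,\bar\alpha]$ in the next four iterations.

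Within the block, write $x^k=1+\sigma u_k$ and $y^k=1+\sigma v_k$. The solution of \eqref{eq.sub} is $y^k-f'(y^k)-\lambda w^k$ whenever this number is positive. For $x^k\in J$, by \eqref{eq.elem}, this update reads
\[
u_{k+1}=v_k-g(v_k)+h_k,\qquad|h_k|\le\tfrac\nu2(|u_k|+1).
\]
Since $|v-g(v)|\le|v|$ and $4^6|\sigma|<\frac12$, induction on $i=0,\dots,5$ shows that $|u_{5m+i}|\le4^{i+1}$ and $x^{5m+i}\in J$, and that the update is valid throughout the block. Consequently $u_{k+1}=v_k-g_0(v_k)+O(\nu)$, with an absolute constant. Without the error term, the values $u_{5m},\dots,u_{5m+5}$ would be
\[
4,\,3,\,3,\,3,\,3,\,3\quad\text{for }a=0,\qquad\quad4,\,3,\,1,\,-1,\,-3,\,-5\quad\text{for }a=1 .
\]
As $g_0$ is Lipschitz, we can fix $\nu$, independently of $m$ and $\sigma$, so small that $u_{5m+5}>0$ for $a=0$ and $u_{5m+5}<-4$ for $a=1-\nu$. By continuity in $a$, both values $u_{5m+5}=-4$ and $u_{5m+5}=-\frac45$ are attained. The next block can therefore start with $-\sigma$ or with $-\sigma/5$ in place of $\sigma$, as we please.

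Always taking $-\sigma$ proves (ii). For (iii), take $-\sigma/5$ exactly when $b_{5m}<4|\sigma|=|x^{5m}-1|$. This happens infinitely often because $b_k\to0$. Hence $\sigma\to0$, and $x^k\to1$ since $|x^k-1|\le4^6|\sigma|$ within each block.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{AB} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116 (2009), 5--16.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{BMMN} G. C. Bento, B. S. Mordukhovich, T. S. Mota and Yu. Nesterov. Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka conditions. arXiv:2407.00812, 2024.

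\bibitem{CWB} E. J. Cand\`es, M. B. Wakin and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.} 14 (2008), 877--905.

\bibitem{FGP} P. Frankel, G. Garrigos and J. Peypouquet. Splitting methods with variable metric for Kurdyka-\L ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.} 165 (2015), 874--900.

\bibitem{GDT} B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.

\bibitem{JLL} C. Josz, L. Lai and X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331, 2023.

\bibitem{KLe} C. Kanzow and L. Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka-\L ojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376, 2024.

\bibitem{LP} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka-\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18 (2018), 1199--1232.

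\bibitem{Lu} Z. Lu. Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming. \emph{Math. Program.} 147 (2014), 277--307.

\bibitem{QMLM} J. Qiu, B. Ma, X. Li and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273, 2024.

\bibitem{WZW0} H. Wang, H. Zeng and J. Wang. Relating $\ell_p$ regularization and reweighted $\ell_1$ regularization. Preprint, 2019.

\bibitem{WZW} H. Wang, H. Zeng and J. Wang. An extrapolated iteratively reweighted $\ell_1$ method with complexity analysis. arXiv:2101.03763. All statement numbers and comments refer to the version of January 2021.

\bibitem{WCP} B. Wen, X. Chen and T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. \emph{SIAM J. Optim.} 27 (2017), 124--145.

\bibitem{XLP} J. Xu, G. Li and T. K. Pong. Kurdyka-\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

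\bibitem{YP} P. Yu and T. K. Pong. Iteratively reweighted $\ell_1$ algorithms with extrapolation. \emph{Comput. Optim. Appl.} 73 (2019), 353--386.

\bibitem{ZY} J. Zhang and X. Yang. Global convergence of block proximal iteratively reweighted algorithm with extrapolation. arXiv:2312.06915, 2023.
\end{thebibliography}

\end{document}
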